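# Global convergence of the subgradient method for robust matrix sensing up to the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust matrix sensing fits a product $XY^\top$ of rank at most $r$ to $N$ linear measurements of an $m\times n$ matrix in the $\ell_1$ norm. Convergence proofs for the subgradient method on this problem rest on restricted isometry or on a similar nondegeneracy condition. We remove this hypothesis. For almost every sensing operator, whatever $N$ and $r$ are, the method with step sizes $\alpha/(k+1)$ converges to a critical point for all data, all initial points and all $\alpha>0$. We then identify the limit. Suppose that the measurements are Gaussian and $N\le(1-o(1))\,r(m+n-r)$. With arbitrarily small random perturbations, the method converges from every initial point to an exact fit of almost every data vector. In the sparse corruption model, it converges either to a global minimum or to the true signal. The leading constant $1$ is optimal, since exact fits generically cease to exist when $N>r(m+n-r)$. In the same range, unperturbed gradient descent solves the least squares problem from almost every initial point.

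## 1 Introduction

Let $A_1,\dots,A_N\in\mathbb R^{m\times n}$ be sensing matrices, let $\mathcal A(W):=(\langle A_i,W\rangle)_{i=1}^N$, and let $b\in\mathbb R^N$. A common way to explain $b$ by a low-rank matrix, while limiting the influence of gross errors, is to solve

$$\min_{X\in\mathbb R^{m\times r},\ Y\in\mathbb R^{n\times r}} f(X,Y):=\|\mathcal A(XY^\top)-b\|_1 .\tag{1}$$

We assume throughout that $m\ge n\ge2$ and $1\le r\le n$. The matrices of rank at most $r$ form a set of dimension

$$d:=r(m+n-r).$$

If $N>d$, then almost no $b$ can be fitted exactly, so we call $N=d$ the *interpolation threshold*. Most of the theory for (1) takes $N$ to be a large multiple of $d$. The following situations lie on the other side of the threshold.

**Example 1.1 (Recovery with an overestimated rank).** Here $b=\mathcal A(L^\star)+s$, where $L^\star$ has low rank and $s$ is sparse. The number of measurements is matched to the rank of $L^\star$. That rank is unknown, and a cautious choice of $r$ gives $d>N$ [MF23a, MF23b].

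**Example 1.2 (Low-rank interpolation).** Here $b$ is arbitrary, and one seeks a solution of $\mathcal A(W)=b$ that is cheap to store. Low-rank adaptation of a linearized neural network is a problem of this kind [JLR24].

Writing $Z=(X,Y)$, we study the iteration

$$Z_{k+1}=Z_k-\alpha_k(g_k+\xi_k),\qquad g_k\in\partial f(Z_k),\qquad \alpha_k=\frac{\alpha}{k+1}.\tag{2}$$

The vectors $\xi_k$ are independent, identically distributed, centered and square integrable. The point $Z_0$ is deterministic, and $g_k$ is a measurable function of $\xi_0,\dots,\xi_{k-1}$. We call $(Z_k)$ a *subgradient sequence*. It is *plain* if $\xi_k=0$. It is *perturbed* if the covariance of $\xi_k$ is nonsingular, however small. Our question is the following.

> Without restricted isometry and without any control on the initial point, do subgradient sequences converge? How close to the interpolation threshold can their limits be identified?

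We first recall what is known about convergence. Under restricted isometry conditions, the subgradient method converges when started near a solution [LZSV20, CCD+21]. From a small initialization it approaches $L^\star$ even if the rank is overestimated [MF23a]. The closest work to ours is that of Cai, Lai and Li [CLL26], which allows arbitrary initial points. Building on [LS25], they prove that plain sequences converge if all continuous-time subgradient trajectories are bounded and $\alpha$ is below a threshold that depends on the initialization. They verify the boundedness for (1) under the condition

$$\|\mathcal A(W)\|\ge c\|W\|\quad\text{whenever }\operatorname{rank}W\le r,\tag{3}$$

with $c>0$. This condition fails whenever $N<rm$, because the matrices of rank at most $r$ contain a subspace of dimension $rm$. The general convergence theorems of [LS25, CS26] assume that the iterates are bounded.

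Less is known about the limit. In [CLL26] it is identified for one model, the symmetric factorization of a fully observed and uncorrupted rank-one matrix. For (1) with Gaussian measurements and a constant fraction of outliers, the factorizations of $L^\star$ are not local minima when $N$ is a small multiple of $rm$ [MF23b], but this does not say where the iterates go. In the related problem of robust phase retrieval, the $\ell_1$ loss creates sharp spurious minima [WDJ26]. For smooth problems, arguments of Burer–Monteiro type exclude spurious minima when $r$ is of order $\sqrt N$ [BVB16, JLR24], and this order is necessary for semidefinite programs [WW20]. Gradient descent on the symmetric least squares model is known to fit $N\le c\,rn$ Gaussian measurements, for a small constant $c$ and a suitably scaled initialization [OS19].

This paper makes two contributions. The first is a condition on $\mathcal A$, *regularity at infinity*, which is implied by (3) and holds for almost every operator, for all $N$ and $r$. Under it, subgradient sequences converge for every $b$, every $Z_0$ and every $\alpha>0$ (Theorem 2.4).

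The second and main contribution concerns Gaussian operators with

$$N\le\Big(1-C_0\sqrt{\tfrac{\log d}{n}}\Big)\,d,\tag{4}$$

where $C_0$ is an absolute constant. In this range, perturbed sequences converge from every initial point to an exact fit of almost every $b$. In Example 1.1, they converge to an exact fit or to a factorization of $L^\star$ (Corollary 3.6). The factor in (4) tends to $1$ when $n/\log m\to\infty$. For square matrices and $n\ll N\ll n^2$, the rank needed is therefore $(1+o(1))N/(2n)$ rather than a multiple of $\sqrt N$, and no algorithm can fit generic data with an asymptotically smaller rank. These results do not provide convergence rates.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$ is $\mathcal F_k$. For $Z=(X,Y)$ and $\lambda\in\mathbb R^N$, set

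$$h(Z):=\mathcal A(XY^\top),\qquad G_\lambda:=\sum_i\lambda_iA_i,\qquad \Gamma(Z):=X^\top X-Y^\top Y .$$

The matrices of rank $j$ form a manifold of dimension $d_j:=j(m+n-j)$. Its tangent space at $W$ is $T_W:=\{CW+WC':C\in\mathbb R^{m\times m},\,C'\in\mathbb R^{n\times n}\}$. Thus $G\perp T_W$ if and only if $GW^\top=0$ and $G^\top W=0$. Finally, $\operatorname{Sign}(t):=\{t/|t|\}$ for $t\ne0$, and $\operatorname{Sign}(0):=[-1,1]$.

## 2 From regularity at infinity to converging subgradient sequences

The function $f$ is a convex function of a polynomial map. Its Clarke and limiting subdifferentials therefore coincide, and

$$\partial f(Z)=\{h'(Z)^*\lambda:\ \lambda_i\in\operatorname{Sign}(h_i(Z)-b_i)\},\qquad h'(Z)^*\lambda=(G_\lambda Y,\,G_\lambda^\top X).\tag{5}$$

A point $Z$ is *critical* if $0\in\partial f(Z)$. Note that $h'(Z)^*\lambda=0$ implies $G_\lambda\perp T_{XY^\top}$.

A *subgradient trajectory* is a locally absolutely continuous solution of $z'\in-\partial f(z)$ on $[0,\infty)$. Such a solution exists from every initial point [JL23]. By [DDKL20, Lemma 5.2], it satisfies

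$$-(f\circ z)'=\|z'\|^2=\operatorname{dist}(0,\partial f(z))^2\quad\text{almost everywhere}.\tag{6}$$

By (5), we have $\Gamma'(Z)h'(Z)^*\lambda=0$ for all $\lambda$. This gives the well-known fact that $\Gamma$ is constant along trajectories.

Under (3), bounds on $f$ and $\Gamma$ confine $Z$ to a compact set, which is the argument of [JL23, CLL26]. We allow this set to be unbounded and show that a trajectory cannot travel far in it.

**Definition 2.1.** The operator $\mathcal A$ is *regular at infinity* if there are no $W\ne0$ of rank at most $r$ and $\lambda\ne0$ such that $\mathcal A(W)=0$ and $G_\lambda\perp T_W$.

Condition (3) says that $\ker\mathcal A$ misses the nonzero matrices of rank at most $r$. Definition 2.1 only asks that it meet them transversally.

**Proposition 2.2.** *For all $m,n,r,N$, almost every $\mathcal A$ is regular at infinity.*

The proof is in Appendix A.1. The next lemma shows how the definition is used.

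**Lemma 2.3.** *Let $\mathcal A$ be regular at infinity and let $B>0$. There exists $R>0$ such that $\|h'(Z)^*\lambda\|\ge\|\lambda\|$ for all $\lambda$, whenever $\|h(Z)\|\le B$, $\|\Gamma(Z)\|\le B$ and $\|Z\|\ge R$.*

*Proof.* Otherwise there are violating pairs $(Z^j,\lambda^j)$ with $\|\lambda^j\|=1$ and $\|Z^j\|\to\infty$. Along a subsequence, $Z^j/\|Z^j\|\to Z=(X,Y)\neq0$ and $\lambda^j\to\lambda\neq0$. By homogeneity, $h(Z)=0$, $\Gamma(Z)=0$ and $h'(Z)^*\lambda=0$. The matrix $W=XY^\top$ is nonzero, because $\|W\|^2=\langle X^\top X,Y^\top Y\rangle=\|X^\top X\|^2=\|Y^\top Y\|^2$. This contradicts Definition 2.1. ∎

**Theorem 2.4.** *Let $\mathcal A$ be regular at infinity and let $b\in\mathbb R^N$. Then all subgradient trajectories of $f$ are bounded. For every $Z_0$ and every $\alpha>0$, every subgradient sequence converges almost surely to a critical point of $f$.*

The theorem includes plain sequences and is proved in Section 4.1. Łojasiewicz inequalities are known to pass locally through submersions [LP18], and Lemma 2.3 makes this uniform on an unbounded set. No smallness of $\alpha$ is needed because the iterates grow at most logarithmically, while the discretization error decays polynomially.

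Some hypothesis on $\mathcal A$ is necessary. The rank-one completion objective $|x_1y_2-1|+|x_2y_1-1|+|x_2y_2|$ does not attain its infimum $0$. Being semialgebraic, it has finitely many critical values. By (6), a bounded trajectory accumulates at a critical point. Hence every trajectory started below the smallest critical value is unbounded.

## 3 Avoidance of spurious critical points below the interpolation threshold

At a critical point with $f>0$, the map $h$ fails to be a submersion. We do not try to exclude such points. Instead, we look for a direction that leaves every measurement unchanged to first order and lowers the loss to second order.

**Definition 3.1.** The operator $\mathcal A$ is *indefinite* if the following holds. Whenever $X$ and $Y$ have rank $r$, $\lambda\ne0$ and $h'(Z)^*\lambda=0$, there exists $\dot Z=(\dot X,\dot Y)$ such that

$$h'(Z)\dot Z=0\qquad\text{and}\qquad\langle G_\lambda,\dot X\dot Y^\top\rangle<0 .$$

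This property involves neither $b$ nor the loss. It forces $G_\lambda\neq0$ for all $\lambda\ne0$.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. If (4) holds and the entries of $A_1,\dots,A_N$ are independent standard Gaussians, then $\mathcal A$ is indefinite with probability at least $1-3e^{-m}$.*

The proof is in Section 4.2. The idea of finding negative curvature on the kernel of a Jacobian, uniformly over the domain, was used by Montanari and Subag [MS24] for Hessian descent on random polynomial systems. Their Hessians belong to the Gaussian orthogonal ensemble. Here the curvature is a Kronecker product of $G_\lambda$ with the pseudoinverse of $XY^\top$, which can be arbitrarily ill conditioned. Lemma 4.2 supplies a large deviation bound that does not depend on the conditioning.

Negative curvature alone does not repel subgradient sequences, as the example with a zero coordinate in [CLL26, Section 3] shows. The next definition isolates the points where linear independence of the active measurements or strict complementarity may fail.

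**Definition 3.3.** For $W$ of rank at most $r$, let $I(W):=\{i:\langle A_i,W\rangle=b_i\}$. We call $W$ *degenerate* if some $\lambda$ satisfies $G_\lambda\perp T_W$, $\lambda_i\in\{-1,0,1\}$ for all $i\notin I(W)$, and $|\lambda_i|=1$ for some $i\in I(W)$.

**Proposition 3.4.**

1. *For almost every $(\mathcal A,b)$, no matrix is degenerate.*
2. *Let $N\le mn$, and fix $L^\star\ne0$ and $s\in\mathbb R^N$. For almost every $\mathcal A$, with $b=\mathcal A(L^\star)+s$, no matrix other than $L^\star$ is degenerate.*

**Theorem 3.5.** *Let $\mathcal A$ be regular at infinity and indefinite. For all $b$, $Z_0$ and $\alpha>0$, every perturbed subgradient sequence converges almost surely to a point $(X,Y)$ such that $f(X,Y)=0$ or $XY^\top$ is degenerate.*

These statements are proved in Appendix A.1 and Section 4.3. Together with Proposition 2.2, Theorem 3.2 and Fubini's theorem, they give our main result.

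**Corollary 3.6.** *Assume (4), let $\mathcal A$ be Gaussian, and fix $L^\star\neq0$ and $s\in\mathbb R^N$. With probability at least $1-3e^{-m}$ over $\mathcal A$, the following hold for every $Z_0$, every $\alpha>0$ and every perturbed subgradient sequence.*

1. *If $b$ lies outside a null set that depends only on $\mathcal A$, then the sequence converges almost surely to a global minimum, and $\mathcal A(XY^\top)=b$ at the limit.*
2. *If $b=\mathcal A(L^\star)+s$, then the sequence converges almost surely, and its limit satisfies $XY^\top=L^\star$ or $\mathcal A(XY^\top)=b$.*

For $N>d$, part 1 fails for every operator and every algorithm, because the image of $h$ is a null set. Part 2 places no restriction on the size or the support of $s$. It says that in the long run the method either recovers the signal exactly or fits every outlier. We do not determine the probabilities of these two outcomes.

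For the least squares loss, neither perturbations nor generic data are needed.

**Corollary 3.7.** *Let $\mathcal A$ be regular at infinity and indefinite, as it is with probability at least $1-3e^{-m}$ in the setting of Theorem 3.2. For every $b$ and every bounded set $\mathcal Z$, there exists $\bar\alpha>0$ with the following property. For each constant step size in $(0,\bar\alpha]$ and almost every $Z_0\in\mathcal Z$, gradient descent on $\frac12\|h-b\|^2$ converges to a solution of $\mathcal A(XY^\top)=b$.*

We do not know whether the perturbations can be dropped from Corollary 3.6. In smaller ranges of $N$, one can dispense with Gaussianity, and also with the perturbations.

**Proposition 3.8.** *Almost every $\mathcal A$ has the following properties.*

1. *If $N\le r(n-\sqrt N)$, then $\mathcal A$ is indefinite.*
2. *Suppose that $\Gamma(Z_0)$ has $p$ positive and $q$ negative eigenvalues, and that $N\le(m-j_0)(n-j_0)$, where $j_0:=\min\{m-p,n-q\}$. Then, for every $b$ and all sufficiently small $\alpha$, plain subgradient sequences from $Z_0$ converge to a zero of $f$.*

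When $m=n$, part 2 covers almost every $Z_0$ if $N\le r^2/4$. The use of imbalance to force global convergence comes from the study of linear networks [MTVM21]. Corollary 3.7 and Proposition 3.8 are proved in Appendices A.2 and A.3.

## 4 Proofs of main results

### 4.1 Proof of Theorem 2.4

Along a trajectory $z$, the map $\Gamma$ is constant and $h$ is bounded. Let $R$ be given by Lemma 2.3. If $f(z)>0$, then every $\lambda$ in (5) has an entry $\pm1$. So if also $\|z\|\ge R$, then $\|z'\|\ge1$, and (6) gives $\|z'\|\le-(f\circ z)'$. Once $f(z)=0$, the trajectory is stationary. Its length outside the ball of radius $R$ is therefore at most $f(z(0))$, and it is bounded.

We turn to sequences. Let $\rho:=\sum_i\|A_i\|$. Take $g=h'(Z)^*\lambda\in\partial f(Z)$ and $\bar g=h'(\bar Z)^*\bar\lambda\in\partial f(\bar Z)$ as in (5). Since $h$ is a homogeneous quadratic map and $\operatorname{Sign}$ is monotone,

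$$\|g\|\le\rho\|Z\|,\qquad\langle g,Z\rangle=2f(Z)+2\langle\lambda,b\rangle\ge-2\|b\|_1,\tag{7}$$

$$\langle g-\bar g,Z-\bar Z\rangle=\langle\lambda-\bar\lambda,h(Z)-h(\bar Z)\rangle+\langle\lambda+\bar\lambda,h(Z-\bar Z)\rangle\ge-\rho\|Z-\bar Z\|^2.\tag{8}$$

*Step 1: slow growth.* By (7),

$$\mathbb E[\|Z_{k+1}\|^2\mid\mathcal F_k]\le(1+\rho^2\alpha_k^2)\|Z_k\|^2+4\|b\|_1\alpha_k+\alpha_k^2\,\mathbb E\|\xi_0\|^2 .\tag{9}$$

Hence $\mathbb E\|Z_k\|^2=O(\log k)$. Moreover, $V_k:=\|Z_k\|^2/\log^2(k+2)$ satisfies $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+a_k)V_k+a_k'$ with summable $a_k,a_k'\ge0$. Such a nonnegative process converges almost surely [RS71], so $\|Z_k\|=O(\log k)$ almost surely. Next,

$$\Gamma(Z_{k+1})=\Gamma(Z_k)-\alpha_k\Gamma'(Z_k)\xi_k+\alpha_k^2\,\Gamma(g_k+\xi_k).\tag{10}$$

Since $\sum\alpha_k^2\log(k+2)<\infty$, the middle terms sum to a martingale bounded in $L^2$, and the last terms are almost surely absolutely summable. Thus $\Gamma(Z_k)$ is almost surely bounded.

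By Kolmogorov's inequality and the Borel–Cantelli lemma, almost surely, for all large $j$ the sums $S_l:=\sum_{i=2^j}^{l-1}\alpha_i\xi_i$ satisfy $\|S_l\|\le2^{-j/4}$ for $2^j\le l\le2^{j+1}$. We fix an outcome with all these properties. Constants below may depend on it.

*Step 2: tracking.* For $2^j\le l\le 2^{j+1}$, let $t_l:=\sum_{i=2^j}^{l-1}\alpha_i$. The final time $T_j:=t_{2^{j+1}}$ lies in $[\alpha/2,\alpha]$. Let $z_j$ be a trajectory on $[0,T_j]$ with $z_j(0)=Z_{2^j}$. By (7), both $z_j$ and $z_j'$ are $O(j)$.

Let $\tilde z$ be the piecewise affine curve with $\tilde z(t_l)=Z_l+S_l$. On $(t_l,t_{l+1})$ we have $\tilde z'=-g_l$ and $\|\tilde z-Z_l\|=O(2^{-j/4})$. By (8),

$$\tfrac12\tfrac{d}{dt}\|\tilde z-z_j\|^2\le\rho\|Z_l-z_j\|^2+O(j2^{-j/4})\le2\rho\|\tilde z-z_j\|^2+O(j2^{-j/4}).$$

The Lipschitz constant of $f$ on a ball containing these points is $O(j)$. By Grönwall's lemma, for large $j$,

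$$\|Z_l-z_j(t_l)\|+|f(Z_l)-f(z_j(t_l))|\le\eta_j:=2^{-j/9}\qquad(2^j\le l\le2^{j+1}).\tag{11}$$

Let $u_j:=f(Z_{2^j})$ and $E_j:=\int_0^{T_j}\|z_j'\|^2$. By (6) and (11), $0\le u_{j+1}\le u_j-E_j+\eta_j$. Hence $u_j$ has a limit $u_\infty$. Define

$$p_j:=u_j-u_\infty+2\sum_{i\ge j}\eta_i,\qquad \delta_j^2:=p_j-p_{j+1}\ge E_j+\eta_j ,$$

with $\delta_j>0$. Then $p_j$ decreases to $0$. Moreover, $f\circ z_j\to u_\infty$ uniformly, and

$$f(z_j(t))-u_\infty\ge u_{j+1}-\eta_j-u_\infty\ge p_j-C\delta_j^2.\tag{12}$$

*Step 3: a uniform Łojasiewicz inequality.* A continuous semialgebraic function satisfies $\operatorname{dist}(0,\partial f(Z))\ge\kappa|f(Z)-f(\bar Z)|^\theta$ near each point $\bar Z$, for some $\kappa>0$ and $\theta\in[1/2,1)$ [BDL07]. By compactness, on any given ball there are $\kappa,\epsilon>0$ and $\theta\in[1/2,1)$ such that

$$\operatorname{dist}(0,\partial f(Z))\ge\kappa|f(Z)-u_\infty|^\theta\quad\text{whenever }|f(Z)-u_\infty|\le\epsilon .\tag{13}$$

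The maps $h$ and $\Gamma$ are uniformly bounded along the curves $z_j$. Take the ball given by Lemma 2.3 for this bound. At points of $z_j$ outside the ball, either $f=0$ or $\operatorname{dist}(0,\partial f)\ge1$. We may assume that $\kappa,\epsilon\le1$, and that $\epsilon<u_\infty$ if $u_\infty>0$. Then (13) holds along the whole of $z_j$ for large $j$.

By (6), (12) and (13),

$$\delta_j^2\ge\tfrac\alpha2\,\kappa^2\,(p_j-C\delta_j^2)_+^{2\theta}.$$

Since $\delta_j\to0$ and $\theta\ge1/2$, this gives $p_j^\theta\le C'\delta_j$. Therefore

$$\delta_j\le C'\,\frac{p_j-p_{j+1}}{p_j^\theta}\le\frac{C'}{1-\theta}\big(p_j^{1-\theta}-p_{j+1}^{1-\theta}\big),$$

and $\sum\delta_j<\infty$. By (11), $\|Z_l-Z_{2^j}\|\le\sqrt\alpha\,\delta_j+\eta_j$ for $2^j\le l\le2^{j+1}$. Thus $(Z_k)$ converges, and the curves $z_j$ converge uniformly to the same limit. Since $E_j\to0$, these curves contain points where $\operatorname{dist}(0,\partial f)\to0$. The graph of $\partial f$ is closed, so the limit is critical. ∎

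### 4.2 Proof of Theorem 3.2

We use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. We also use that a subset of a ball of radius $R\geq\delta$ in $\mathbb R^q$ contains a $\delta$-net of size at most $(3R/\delta)^q$. The first lemma is a crude small-ball estimate.

**Lemma 4.1.** *Let $M$ be a $p\times q$ standard Gaussian matrix with $q\le\min\{p,d\}$, and let $l\ge1$. The probability that at least $l$ of its $q$ singular values are at most $d^{-3}$ is at most $d^{-l(p-q+l)}$.*

*Proof.* We may assume $l\le q$. On this event, $\|Mx\|\le d^{-3}\|x\|$ on a subspace of dimension $l$. Take a $q\times l$ basis matrix of the subspace, and a set $J$ of $l$ rows whose minor has the largest modulus. Change the basis so that these rows form the identity. By Cramer's rule, all entries then have modulus at most $1$.

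Hence each column of $M$ indexed by $J$ lies within $d^{-5/2}$ of the span of the columns outside $J$. That span has codimension $p-q+l$ almost surely. For fixed $J$, the probability is thus at most $d^{-5l(p-q+l)/2}$. There are at most $d^l$ sets $J$. ∎

**Lemma 4.2.** *Let $\ell$ be a positive multiple of $4$ with $\ell\le2^{-14}\nu$. Let $M\in\mathbb R^{p\times\nu}$ satisfy $\sigma_\ell(M)>0$, and let $\Xi\in\mathbb R^{p\times\nu}$ be standard Gaussian. With probability at least $1-2\exp(-2^{-15}\ell\nu)$, there is a subspace of $\mathbb R^\nu$ of dimension $\ell/4$ on which*

$$\langle\Xi x,Mx\rangle\le-\sigma_\ell(M)\|x\|^2 .$$

*Proof.* By rotation and scaling, assume that $M$ is diagonal with nonincreasing nonnegative entries and that $\sigma_\ell(M)=1$. Let $D$ be its leading $\ell\times\ell$ block. Let $F^\top$ be the block of $\Xi$ in the first $\ell$ rows and the last $a:=\nu-\ell$ columns. Let $\Xi_0$ be $\Xi$ with this block set to zero, so that $\Xi_0$ is independent of $F$. Put $t:=2^{-7}\sqrt{\ell\nu}\ge\ell$.

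The function $\phi(F):=\big(\sum_{i\le\ell}(\sigma_i(F)-\sqrt a)^2\big)^{1/2}$ is $1$-Lipschitz, and

$$\mathbb E\phi^2\le\mathbb E\|F^\top F-aI\|^2/a=\ell(\ell+1).$$

So $\phi\le3t$, except with probability $e^{-t^2/2}$. A singular value outside $[\sqrt\nu/2,2\sqrt\nu]$ contributes at least $\nu/16$ to $\phi^2$. There are then at most $144t^2/\nu\le\ell/2$ such values. We obtain a subspace $E\subset\mathbb R^\ell$ of dimension $\ell/2$, depending only on $F$, on which $\frac12\sqrt\nu\|w\|\le\|Fw\|\le2\sqrt\nu\|w\|$.

For $w\in E$, let $Kw:=(D^{-1}w,\,-Fw/\sqrt\nu)\in\mathbb R^\nu$. The map $K$ is injective. Both $K$ and $MK$ have operator norm at most $\sqrt5$, and the first $\ell$ coordinates of $MKw$ are $w$. Thus

$$\langle\Xi Kw,MKw\rangle=-\frac{\|Fw\|^2}{\sqrt\nu}+\langle Rw,w\rangle,\qquad R:=(MK)^*\,\Xi_0K .$$

Given $F$, the norm $\|R\|$ is $5$-Lipschitz in $\Xi_0$, and $\mathbb E\|R\|^2\le\|MK\|^2\|K\|^2\le25\ell^2/4$. So $\|R\|\le8t$, except with probability $e^{-t^2/2}$. In that case, at most $2^{12}t^2/\nu=\ell/4$ eigenvalues of the symmetric part of $R$ exceed $\sqrt\nu/8$. On a subspace of $E$ of dimension $\ell/4$, we conclude that

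$$\langle\Xi Kw,MKw\rangle\le-\tfrac{\sqrt\nu}8\|w\|^2\le-\tfrac{\sqrt\nu}{40}\|Kw\|^2\le-\|Kw\|^2,$$

because $\nu\ge2^{16}$. ∎

*Proof of Theorem 3.2.* Let $\varepsilon:=C_0\sqrt{\log d/n}$. Since $N\ge1$, (4) gives $\varepsilon<1$. Hence $d\ge n\ge\varepsilon n\ge C_0^2\log d$, and these quantities are as large as needed once $C_0$ is large. Note that $\max\{m,r^2\}\le d\le mn\le d^2$. Set

$$\nu:=d-N+1,\qquad\ell:=4\lfloor2^{-16}\varepsilon n\rfloor,\qquad l:=\ell/4-1\ge\ell/8 .$$

From $\nu\ge\varepsilon d$ and $mn-N\ge\varepsilon mn$, we get

$$\ell\le2^{-14}\nu,\qquad m\ell\le2^{-14}(mn-N),\qquad\ell\nu\ge2^{-15}C_0^2\,d\log d.\tag{14}$$

*Step 1: every $G_\lambda$ has many singular values that are not tiny.* We claim that, with probability at least $1-2e^{-m}$,

$$\sum_i\|A_i\|^2\le d^4\qquad\text{and}\qquad\sigma_{2\ell}(G_\lambda)\ge2d^{-5}\ \text{ for all unit }\lambda.\tag{15}$$

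The first bound fails with probability at most $e^{-m}$, by concentration. Take a $d^{-7}$-net, of size at most $d^{16\ell n}$, of the $n\times2\ell$ matrices with orthonormal columns. Suppose that the first bound holds and the second fails at $\lambda$. Approximating the leading right singular vectors of $G_\lambda$, we find a net point $Q$ with $\|G_\lambda(I-QQ^\top)\|\le d^{-3}$.

For fixed $Q$, the map $\lambda\mapsto G_\lambda(I-QQ^\top)$ is represented by a standard Gaussian matrix of size $m(n-2\ell)\times N$. By Lemma 4.1 and (14), the event has probability at most

$$d^{\,16\ell n+2\ell m-(mn-N)}\le d^{-\varepsilon mn/2}\le e^{-m}.$$

*Step 2: a compact parameter set.* Let $\Omega$ consist of all $\omega=(U,V,B,\lambda)$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns, $B\in\mathbb R^{r\times r}$ satisfies $\|B\|_{\rm op}=1$, and $\|\lambda\|=1$. For $H\in\mathbb R^{m\times n}$, define

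$$\Pi_\omega H:=H-(I-UU^\top)H(I-VV^\top),\qquad\bar G_\omega:=G_\lambda-\Pi_\omega G_\lambda,\qquad q_\omega(H):=\langle\bar G_\omega,HVBU^\top H\rangle .$$

The map $\Pi_\omega$ is the orthogonal projector onto a space $T_\omega$ of dimension $d$. Call $\omega$ *good* if both of the following hold.

- (a) Fewer than $l$ of the $N$ singular values of $\mathcal A\Pi_\omega$ are at most $d^{-3}$.
- (b) If $\sigma_{2\ell}(\bar G_\omega)\ge d^{-5}$, then $q_\omega\le-d^{-12}\|\cdot\|^2$ on some $l$-dimensional subspace of $T_\omega\cap\ker\mathcal A$.

Fix $\omega$. By Lemma 4.1, (a) fails with probability at most $d^{-l\nu}$.

For (b), condition on $G_\lambda$ and assume that $\sigma_{2\ell}(\bar G_\omega)\ge d^{-5}$. Take reduced singular value decompositions $\bar G_\omega=\sum_i\sigma_i(\bar G_\omega)x_iy_i^\top$ and $VBU^\top=\sum_j\sigma_j(B)v_ju_j^\top$. Then

$$q_\omega(H)=\sum_{i,j}\sigma_i(\bar G_\omega)\,\sigma_j(B)\,\langle H,x_iv_j^\top\rangle\langle H,u_jy_i^\top\rangle .$$

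The matrices $x_iv_j^\top$ and $u_jy_i^\top$ together form an orthonormal family in $T_\omega$. In suitable orthonormal coordinates on $T_\omega$, we therefore have $q_\omega(H)=\langle H_1,\Sigma H_2\rangle$. Here $H_1$ and $H_2$ are disjoint groups of coordinates. The matrix $\Sigma$ is diagonal, and $\sigma_{2\ell}(\Sigma)\ge d^{-5}$ because $\sigma_1(B)=1$.

Complete $\lambda$ to an orthonormal basis $\lambda,\lambda^2,\dots,\lambda^N$. The matrices $G_{\lambda^2},\dots,G_{\lambda^N}$ are independent standard Gaussians, independent of $G_\lambda$. The elements of $T_\omega$ orthogonal to all of them form a uniformly distributed subspace of dimension $\nu$. We may realize it as the range of a $d\times\nu$ standard Gaussian matrix $\Xi$. Then

$$q_\omega(\Xi x)=\langle\Xi_1x,\Sigma\,\Xi_2x\rangle,$$

where $\Xi_1$ and $\Xi_2$ are disjoint blocks of rows of $\Xi$.

Apply Lemma 4.1 to the transpose of the $2\ell$ rows of $\Xi_2$ that carry the largest entries of $\Sigma$. It gives $\sigma_\ell(\Sigma\Xi_2)\ge d^{-8}$, except with probability $d^{-\ell(\nu-\ell)}$. By concentration, $\|\Xi\|\le d^2$, except with probability $e^{-\ell\nu}$. Now apply Lemma 4.2 conditionally on $\Xi_2$. It yields a subspace of the range of $\Xi$, of dimension $\ell/4$, on which $q_\omega\le-d^{-12}\|\cdot\|^2$. Intersecting this subspace with $G_\lambda^\perp$ gives (b).

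Altogether, a fixed $\omega$ fails to be good with probability at most $5\exp(-2^{-15}\ell\nu)$. The set $\Omega$ lies in a ball of radius $2\sqrt d$ in a space of dimension at most $4d$. With $\delta:=d^{-20}$, it has a $\delta$-net of size at most $d^{84d}$. By (14), if $C_0$ is large, then all net points are good with probability at least $1-e^{-m}$. From now on we assume this event and (15).

*Step 3: passing from the net to the exact kernel.* Let $Z$ and $\lambda$ be as in Definition 3.1, with $\|\lambda\|=1$, and let $W:=XY^\top$. Let $U$ and $V$ be orthonormal bases of the ranges of $X$ and $Y$. Write the pseudoinverse of $W$ as $W^+=\|W^+\|_{\rm op}VBU^\top$. For $\omega=(U,V,B,\lambda)$, we have $T_\omega=T_W$ and $\bar G_\omega=G_\lambda$.

Let $\omega'$ be a net point within $\delta$ of $\omega$. Then

$$\|\Pi_\omega-\Pi_{\omega'}\|_{\rm op}\le4\delta,\qquad\|\bar G_\omega-\bar G_{\omega'}\|\le5d^2\delta,\qquad|q_\omega-q_{\omega'}|\le8d^2\delta\|\cdot\|^2 .$$

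By (15), $\sigma_{2\ell}(\bar G_{\omega'})\ge d^{-5}$. Let $E$ be the subspace given by (b) at $\omega'$.

Let $P$ project onto the span of the right singular vectors of $\mathcal A\Pi_\omega$ whose singular values exceed $d^{-3}/2$. Its range lies in $T_\omega$. By (a) at $\omega'$, the map $\mathcal A(\Pi_\omega-P)$ has rank less than $l$. Hence there is a unit $H'\in E$ such that

$$H:=(\Pi_\omega-P)H'\in T_W\cap\ker\mathcal A .$$

Since $\|\mathcal A\Pi_\omega H'\|\le4d^2\delta$, we have $\|PH'\|\le8d^5\delta$, and so $\|H-H'\|\le9d^{-15}$. It follows that

$$q_\omega(H)\le-d^{-12}+8d^{-18}+27d^{-13}<0 .$$

Finally, write $H=\dot XY^\top+X\dot Y^\top$, so that $h'(Z)\dot Z=\mathcal A(H)=0$. Using $Y^\top W^+X=I$, $G_\lambda Y=0$ and $G_\lambda^\top X=0$, we find

$$\langle G_\lambda,\dot X\dot Y^\top\rangle=\langle G_\lambda,HW^+H\rangle=\|W^+\|_{\rm op}\,q_\omega(H)<0 .\qquad∎$$

### 4.3 Proof of Theorem 3.5

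Let $Z^*=(X,Y)$ be a critical point such that $f(Z^*)>0$ and $W=XY^\top$ is not degenerate. Put $I:=I(W)$ and $c_i:=h_i-b_i$. Take $\lambda$ as in (5) with $h'(Z^*)^*\lambda=0$. Then $\lambda\ne0$, and the function $L:=\sum_i\lambda_ic_i$ satisfies $\nabla L(Z^*)=0$.

**Lemma 4.3.** *The gradients $\nabla c_i(Z^*)$, $i\in I$, are linearly independent, and $|\lambda_i|<1$ for $i\in I$. The Hessian $\nabla^2L$ takes a negative value on the orthogonal complement $E$ of these gradients.*

*Proof.* Since $G_\lambda\perp T_W$ and $W$ is not degenerate, $|\lambda_i|<1$ on $I$. The map $(\langle A_i,\cdot\rangle)_{i\in I}$ sends $T_W$ onto $\mathbb R^I$. Indeed, a nonzero vector orthogonal to its image, rescaled and extended by zero, would make $W$ degenerate. Every element of $T_W$ has the form $\dot XY^\top+X\dot Y^\top$, so the gradients are independent.

We have $\nabla^2L[\dot Z,\dot Z]=2\langle G_\lambda,\dot X\dot Y^\top\rangle$. If $X$ and $Y$ have rank $r$, then Definition 3.1 provides the required direction. Otherwise, by symmetry, assume that $Xv=0$ for a unit vector $v$. Since $G_\lambda\ne0$, there are $x,y$ with $x^\top G_\lambda y<0$. By surjectivity, there are $C,C'$ such that $\langle A_i,CW+WC'+x(Yv)^\top\rangle=0$ for $i\in I$. For every $t$, the direction

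$$\dot X:=CX+xv^\top,\qquad\dot Y:=C'^\top Y+t\,yv^\top$$

lies in $E$. The quantity $\langle G_\lambda,\dot X\dot Y^\top\rangle$ is affine in $t$ with slope $x^\top G_\lambda y$. It is therefore negative for large $t$. ∎

Thus $Z^*$ is an active strict saddle in the sense of [BHS24, DDJ25]. Those papers prove avoidance by projecting onto the active manifold and arguing as in the smooth case [Pem90, BD96]. The next lemma follows the same plan. We prove it directly, because our saddles are not isolated and we need every value of $\alpha$.

**Lemma 4.4.** *Fix $\alpha>0$ and a noise law with nonsingular covariance. There is a ball $\mathcal B$ centered at $Z^*$ such that every perturbed sequence with these parameters almost surely lies outside $\mathcal B$ for infinitely many $k$.*

*Proof.* Let $\delta$ be the radius of $\mathcal B$, to be chosen small. Constants denoted by $C$ or $C_1$ do not depend on $\delta$ or on the indices.

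*Step 1: reduction to the active manifold.* Near $Z^*$, the set $\mathcal M:=\{c_i=0,\ i\in I\}$ is a manifold, with tangent space $E$ at $Z^*$. Let $\pi$ be the nearest point projection onto $\mathcal M$, and let $P$ be the orthogonal projector onto $E$. Put

$$e(Z):=\|Z-\pi(Z)\|,\qquad\Phi:=e^2,\qquad\psi(Z):=P(\pi(Z)-Z^*).$$

Using a cutoff, extend $\Phi\ge0$ and $\psi$ to smooth functions with compact support, without changing them near $Z^*$. Near $Z^*$, each $g\in\partial f(Z)$ has the form

$$g=\nabla L(Z)+\sum_{i\in I}(\beta_i-\lambda_i)\nabla c_i(Z),\qquad\beta_i\in\operatorname{Sign}(c_i(Z)).$$

We have $\nabla\Phi(Z)=2(Z-\pi(Z))$ and $\langle\nabla c_i(Z),Z-\pi(Z)\rangle=c_i(Z)+O(e^2)$. Also, $(\beta_i-\lambda_i)c_i\ge(1-|\lambda_i|)|c_i|$, and $e=O(\sum_{i\in I}|c_i|)$ by linear independence. Since $\nabla L(Z^*)=0$, there is $\mu>0$ such that

$$\langle\nabla\Phi(Z),g\rangle\ge\mu\,e(Z)\quad\text{near }Z^*.$$

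The restriction of $\psi$ to $\mathcal M$ is a chart near $Z^*$. Define a smooth vector field $F$ near $0\in E$ by $F(\psi(Z)):=\psi'(Z)\nabla L(Z)$ for $Z\in\mathcal M$. On $\mathcal M$, the derivative $\psi'$ annihilates $\nabla c_i$ for $i\in I$. Comparing $Z$ with $\pi(Z)$ gives

$$\psi'(Z)g=F(\psi(Z))+O(e(Z)).$$

The derivative $H:=F'(0)=P\nabla^2L|_E$ is symmetric, and it has a negative eigenvalue by Lemma 4.3. Let $-\gamma$ be the negative eigenvalue closest to $0$, and let $u$ be a corresponding unit eigenvector.

By Taylor's formula, whenever $Z_l\in\mathcal B$,

$$\mathbb E[\Phi(Z_{l+1})\mid\mathcal F_l]\le\Phi(Z_l)-\mu\alpha_le(Z_l)+C\alpha_l^2,\tag{16}$$

$$\psi(Z_{l+1})=\psi(Z_l)-\alpha_lF(\psi(Z_l))-\alpha_l\psi'(Z_l)\xi_l+\varrho_l,\tag{17}$$

where $\|\varrho_l\|\le C\alpha_le(Z_l)+C\alpha_l^2(1+\|\xi_l\|^2)$.

Fix $k_0\ge1$ and let $\tau:=\inf\{l\ge k_0:Z_l\notin\mathcal B\}$. We must show that $\mathbb P(\tau=\infty)=0$. Take $\delta\le\mu\alpha/2$, so that $\mu\alpha_le\ge2\Phi/(l+1)$ on $\mathcal B$. By (16), the numbers $a_l:=\mathbb E[\Phi(Z_l)1_{\tau>l}]$ satisfy $a_{l+1}\le(1-\frac2{l+1})a_l+C\alpha_l^2$ for $l\ge k_0$. Hence $a_l=O(1/l)$. Summing (16) also gives, on $\{\tau>k\}$ with $k\ge k_0$,

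$$\mathbb E\Big[\sum_{k\le l<\tau}\|\varrho_l\|\ \Big|\ \mathcal F_k\Big]\le C\big(\Phi(Z_k)+1/k\big).\tag{18}$$

*Step 2: two continuations.* Fix a large $k$. Let $(\hat Z_l)$ be the sequence obtained by replacing $\xi_k,\xi_{k+1},\dots$ with independent copies $\hat\xi_k,\hat\xi_{k+1},\dots$, and let $\hat\tau$ be its exit time. Put $\Delta_l:=\psi(Z_l)-\psi(\hat Z_l)$, so that $\Delta_k=0$. For $k\le l<\min\{\tau,\hat\tau\}$, (17) gives

$$\Delta_{l+1}=(\mathrm{Id}-\alpha_lH_l)\Delta_l+\zeta_l+\tilde\zeta_l,\qquad\|H_l-H\|_{\rm op}\le C\delta,\qquad\zeta_l:=-\alpha_lP(\xi_l-\hat\xi_l).\tag{19}$$

Here $\tilde\zeta_l$ is the difference between $\varrho_l-\alpha_l(\psi'(Z_l)-P)\xi_l$ and its counterpart for $\hat Z$. We set $\tilde\zeta_l=0$ for $l\ge\min\{\tau,\hat\tau\}$.

Let $S$ and $\tilde S$ be the suprema of the norms of the partial sums of $(\zeta_l)_{l\ge k}$ and $(\tilde\zeta_l)_{l\ge k}$. We have $\|\psi'-P\|_{\rm op}\le C\delta$ on $\mathcal B$. By Doob's inequality and (18), on $\{\tau>k\}$,

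$$\mathbb E[\delta S+\tilde S\mid\mathcal F_k]\le C\big(\delta/\sqrt k+\Phi(Z_k)+1/k\big).\tag{20}$$

Let $w_l:=\prod_{i=k}^{l-1}(1+\gamma\alpha_i)^{-1}$ and $\Theta_k:=\sum_{l\ge k}w_{l+1}\langle u,\zeta_l\rangle$. We claim that, almost surely,

$$|\Theta_k|\le C(\delta S+\tilde S)\quad\text{on }\{\tau=\hat\tau=\infty\}.\tag{21}$$

On this event, $D_l:=\Delta_l-\sum_{i=k}^{l-1}(\zeta_i+\tilde\zeta_i)$ is bounded. If $\delta$ is small, then (19) gives

$$\|D_{l+1}-(\mathrm{Id}-\alpha_lH)D_l\|\le\tfrac\gamma8\,\alpha_l\,(\|D_l\|+K),\qquad K:=C_1(S+\tilde S).$$

Let $D_l^-$ and $D_l^+$ be the norms of the components of $D_l$ in the negative and nonnegative spectral subspaces of $H$. For $k$ large we have $\alpha_l\|H\|_{\rm op}\le1$, and so

$$D^-_{l+1}\ge(1+\gamma\alpha_l)D_l^--\tfrac\gamma8\alpha_l(D_l^-+D_l^++K),\qquad D^+_{l+1}\le D_l^++\tfrac\gamma8\alpha_l(D_l^-+D_l^++K).$$

Subtracting, we get

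$$D^-_{l+1}-D^+_{l+1}-K\ge(1+\gamma\alpha_l/4)(D_l^--D_l^+-K).$$

Since $D_l$ is bounded and $\sum\alpha_l=\infty$, it follows that $D_l^-\le D_l^++K$ for all $l$. Then $D^+_{l+1}+K\le(1+\gamma\alpha_l/4)(D_l^++K)$. As $D_k=0$, we obtain

$$\|\Delta_l\|\le C(S+\tilde S)\,v_l,\qquad v_l:=\prod_{i=k}^{l-1}(1+\gamma\alpha_i/4).$$

Take the inner product of (19) with $w_{l+1}u$ and sum over $l\ge k$. The terms $w_l\langle u,\Delta_l\rangle$ telescope to $0$, so

$$\Big|\sum_{l\ge k}w_{l+1}\langle u,\zeta_l+\tilde\zeta_l\rangle\Big|\le C\delta(S+\tilde S)\sum_{l\ge k}\alpha_lw_{l+1}v_l .$$

The last sum is at most $4/(3\gamma)$, because $w_lv_l-w_{l+1}v_{l+1}=\frac34\gamma\alpha_lw_{l+1}v_l$. Summation by parts gives $|\sum_l w_{l+1}\langle u,\tilde\zeta_l\rangle|\le\tilde S$. This proves (21).

*Step 3: anticoncentration.* The variable $\sqrt k\,\Theta_k$ is independent of $\mathcal F_k$. It is a weighted sum of independent copies of a centered variable with positive variance. The weights tend to $0$ uniformly, and the sum of their squares tends to $\alpha^2/(1+2\alpha\gamma)$. By Lindeberg's theorem, $\sqrt k\,\Theta_k$ converges in law to a nondegenerate Gaussian. So there is $\theta>0$, independent of $\delta$ and $k_0$, such that $\mathbb P(\sqrt k|\Theta_k|\le\theta)\le1/4$ for large $k$.

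The two continuations are independent given $\mathcal F_k$. By (20), (21) and Markov's inequality,

$$\mathbb P(\tau=\infty\mid\mathcal F_k)^2\le\frac14+\frac C\theta\Big(\delta+\sqrt k\,\Phi(Z_k)1_{\tau>k}+\frac1{\sqrt k}\Big).$$

Choose $\delta$ so that $C\delta/\theta\le1/4$, and let $k\to\infty$. The left side tends to $1_{\tau=\infty}$ by Lévy's zero-one law. Since $a_k=O(1/k)$, the right side converges in $L^1$ to a constant that is at most $1/2$. Hence $\mathbb P(\tau=\infty)=0$. ∎

To conclude, recall from Theorem 2.4 that the sequence converges almost surely to a critical point. The critical points with $f>0$ and a nondegenerate product are covered by the interiors of countably many balls from Lemma 4.4. A sequence converging to such a point eventually stays in one of these balls, and this has probability zero. ∎

## Appendix A Omitted proofs

### A.1 Proofs of Propositions 2.2 and 3.4

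We use a standard dimension count. A semialgebraic family of sets of codimension at least $c$, indexed by a set of dimension less than $c$, has a null union.

*Proposition 2.2.* Fix a rank $j\ge1$. The pairs $(W,\lambda)$ with $\operatorname{rank}W=j$ and $\|W\|=\|\lambda\|=1$ form a set of dimension $d_j+N-2$. Fix such a pair, and rotate $\mathbb R^N$ so that $\lambda$ is the first basis vector. Since $W\in T_W$, the conditions in Definition 2.1 become $A_1\perp T_W$ and $A_i\perp W$ for $i\ge2$. They define a subspace of codimension $d_j+N-1$. ∎

*Proposition 3.4.* Fix the rank $j$ of $W$, the set $I=I(W)$, the entries of $\lambda$ outside $I$, and the position and sign of an entry $\pm1$ in $I$. There are finitely many such choices. For each of them, $(W,\lambda)$ ranges over a set of dimension $d_j+|I|-1$.

In part 1, the condition $G_\lambda\perp T_W$ imposes $d_j$ independent linear equations on $\mathcal A$. The active measurements then determine $|I|$ coordinates of $b$. The total codimension is $d_j+|I|$, as required.

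In part 2, the case $j=n$ forces $G_\lambda=0$. This is impossible for almost every $\mathcal A$, since $N\le mn$. Let $j<n$ and $W\ne L^\star$. The conditions on $\mathcal A$ are $G_\lambda\perp T_W$ and $\langle A_i,W-L^\star\rangle=s_i$ for $i\in I$. Their linear parts span the subspaces $\lambda\otimes T_W$ and $\mathbb R^I\otimes(W-L^\star)$.

If $L^\star\notin T_W$, these subspaces meet trivially, and the codimension is again $d_j+|I|$. If $L^\star\in T_W$, they meet in at most a line, so the codimension is at least $d_j+|I|-1$. In this case, $W$ ranges over a set of dimension less than $d_j$. Indeed, $L^\star\in T_W$ is an analytic condition on the connected manifold of matrices of rank $j$. It does not hold identically: choose $x,y$ with $x^\top L^\star y\ne0$, and then $W$ with $W^\top x=0$ and $Wy=0$. The dimension count applies in both cases. ∎

### A.2 Proof of Corollary 3.7

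Let $f_2:=\frac12\|h-b\|^2$. Along a gradient trajectory $z$, the map $\Gamma$ is constant and $h$ is bounded. Outside the ball of Lemma 2.3, we have $\|\nabla f_2\|\ge\sqrt{2f_2}$. Hence $\|z'\|\le-(\sqrt{2f_2\circ z})'$ there, as long as $f_2>0$. So all gradient trajectories are bounded.

For a semialgebraic function with locally Lipschitz gradient and bounded gradient trajectories, gradient sequences started in a bounded set have uniformly bounded length once the step size is small [Jos23, Theorem 1]. They therefore stay in a fixed ball and converge to critical points.

At a critical point with $\lambda:=h(Z)-b\ne0$, the Hessian of $f_2$ is the quadratic form

$$\|h'(Z)\dot Z\|^2+2\langle G_\lambda,\dot X\dot Y^\top\rangle .$$

If $X$ and $Y$ have rank $r$, it takes a negative value by Definition 3.1. Otherwise, say $Xv=0$ with $\|v\|=1$. The form is then negative at $(xv^\top,t\,yv^\top)$ when $x^\top G_\lambda y<0$ and $t$ is large.

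For a $C^2$ function with $L$-Lipschitz gradient and a step size below $1/L$, only a null set of initial points leads to critical points with a negative Hessian eigenvalue [LPP+19]. We apply this after multiplying $f_2$ by a cutoff equal to $1$ on a neighborhood of the fixed ball. ∎

### A.3 Proof of Proposition 3.8

For a fixed unit $\lambda$, the condition $\operatorname{rank}G_\lambda=j$ has codimension $(m-j)(n-j)$. By the dimension count, almost every $\mathcal A$ is regular at infinity and satisfies

$$(m-\operatorname{rank}G_\lambda)(n-\operatorname{rank}G_\lambda)<N\quad\text{for all }\lambda\ne0 .\tag{22}$$

In part 1, (22) gives $r\operatorname{rank}G_\lambda>r(n-\sqrt N)\ge N$. The form $\langle G_\lambda,\dot X\dot Y^\top\rangle$ is negative definite on a subspace of dimension $r\operatorname{rank}G_\lambda$. That subspace meets $\ker h'(Z)$ nontrivially.

In part 2, the sequence converges to a critical point $(X,Y)$ by Theorem 2.4. By (9) and (10) with $\xi_k=0$, we have $\|\Gamma(X,Y)-\Gamma(Z_0)\|=O(\alpha^2)$ as $\alpha\to0$, uniformly over the choice of subgradients. For small $\alpha$, the matrix $\Gamma(X,Y)$ thus has at least $p$ positive and $q$ negative eigenvalues. Hence $\operatorname{rank}X\ge p$ and $\operatorname{rank}Y\ge q$. Criticality gives $\lambda$ as in (5) with $G_\lambda^\top X=0$ and $G_\lambda Y=0$, so $\operatorname{rank}G_\lambda\le j_0$. By (22), $\lambda=0$, and therefore $f(X,Y)=0$. ∎
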